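# Extremal regression on the entire past of a stationary heavy-tailed process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric inference on extreme conditional quantiles of time series has so far relied on finitely many covariates and on mixing conditions. We study the extreme quantiles of the next observation given the entire past, with a tail index that may depend on all of that past. We assume strict stationarity, a logarithmic moment and a locally uniform second-order Pareto condition on the conditional tails. We assume no mixing, ergodicity, density or anti-clustering. If the tail index is Lipschitz for a supremum distance giving weight $w_j$ to lag $j$, then an estimator that is ratio-consistent at level $1-1/n$ over the resulting class exists if and only if $jw_j\to0$. When the weights also control the scale, and they and the second-order exponent are known, we find the minimax rate up to constants. We also construct Gaussian confidence bands, simultaneous in the level, at every slower rate. When the tail is generated by an unknown smooth contracting recursion with a hidden state, the minimax rate is polynomial, and we find it up to logarithms. The examples include invertible ARMA–GARCH, dynamic tail index and finite moving maxima models.

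*MSC 2020 subject classifications:* Primary 62G32; secondary 62G08, 62G15, 62M20.

*Keywords and phrases:* Conditional quantiles, conditional expectiles, heavy tails, infinite past, minimax rates, recurrence times.

## 1. Introduction

### 1.1. Motivation

A risk forecast should use everything that is known when it is issued. For a time series, the object of interest is therefore the quantile $q_n(\tau)$ of the next observation given the entire past. The level $\tau$ is typically so high that the sample contains almost no comparable event, as with $\tau=1-1/n$.

Nonparametric extremal regression does not yet reach this object. It was developed for independent data with a finite-dimensional [6] or functional [9] covariate. Daouia, Stupfler and Usseglio-Carleve [7] extended it to $\alpha$-mixing sequences, and Bladt, Glargaard and Henningsen [2] treated the conditional Hill estimator for mixing series. Both papers condition on a fixed value of a finite-dimensional covariate having a density, and both use mixing rates and anti-clustering conditions. The authors of [7] point out that one would really want to condition on the full history. They leave open the models whose natural covariate is infinite-dimensional, such as ARMA, GARCH and moving maxima processes.

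Residual-based methods [5, 10, 13] do condition on the entire past. However, they need a correctly specified location-scale model and a constant tail index, whereas the tail index is itself dynamic in models such as that of [26].

Much more is known in the centre of the distribution. Ornstein [22], Algoet [1] and Morvai, Yakowitz and Györfi [21] showed that the conditional law given the infinite past can be estimated consistently for every stationary ergodic process. Hong and Linton [14] obtained a central limit theorem for the conditional mean under mixing or near epoch dependence. These results do not cover levels tending to 1. This leaves three questions. When is extrapolation given the entire past possible? Can confidence intervals be built without controlling serial dependence? What is the best accuracy?

### 1.2. Contribution and outline of the paper

We answer these questions for strictly stationary processes with a logarithmic moment whose conditional tails satisfy a locally uniform second-order Pareto condition, with exponent $r>0$. The influence of the past is measured by a supremum distance with decreasing weights $w_j$.

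The first answer is a sharp threshold (Theorem 2.2). If the tail index is Lipschitz for this distance and $jw_j\to0$, then one explicit estimator is ratio-consistent at all polynomial levels. It uses neither $w$ nor $r$, and the scale may be any locally bounded measurable function of the past covariates. If $jw_j\not\to0$, then every estimator fails on some process in the class, even one with exact Pareto conditional tails.

The second answer concerns inference when a known $w$ also controls the scale. Under explicit conditions on the tuning parameters, the Hill and Weissman estimators, applied to a suitable subsample, have their i.i.d. Gaussian limits at the history that actually occurred (Theorem 2.3). This gives confidence bands for extreme quantiles and, under a moment condition, expectiles. Tuned using $w$ and $r$, the same estimators attain the minimax rate up to constants, for every $w$ (Theorem 2.4).

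With infinite memory this rate is slower than any power of $n$. The third answer is that the loss disappears when the memory is carried by a hidden state. Suppose that a $d$-dimensional state is updated from a $p$-dimensional input by an unknown contracting recursion of smoothness $s$. The minimax exponent is then $(2+(d+p)/s+1/r)^{-1}$ (Theorems 3.1 and 3.2). For infinitely smooth recursions, which include invertible ARMA–GARCH models, an estimator that is told only $r$ comes arbitrarily close to the i.i.d. exponent $r/(2r+1)$ of Hall and Welsh [11].

Section 2 rests on the fact that the shocks which followed the earlier recurrences of the present history are exactly independent. This combines the induced transformations of Kakutani [16] and Kac [15] with the optional skipping argument of Doob [8]. Recurrence times were used for universal prediction in [20, 21], and covering arguments under arbitrary sampling in [18]. Section 3 uses exponential weights in the manner of [4, 25]. Estimation of nonparametric volatility recursions was studied in [3, 19].

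Our target agrees with that of [7], evaluated at the current covariate, when the past acts on the response only through that covariate. Otherwise the targets differ, and we make no claim about the temporally misspecified target of [7].

Section 2 treats general memory and Section 3 hidden states. Section 4 gives examples, Section 5 discusses implementation, and the Appendix contains the proofs. We write $|\cdot|$ for the maximum norm, $x_+=\max(x,0)$, $x_-=\max(-x,0)$ and $\log_+x=\log\max(x,1)$. Throughout, $\ell=\lfloor n/2\rfloor$.

## 2. Nonparametric extremal regression on the entire past

### 2.1. Framework

Let $((X_t,Y_t))_{t\in\mathbb Z}$ be strictly stationary in $\mathbb R^p\times\mathbb R$, with $p\ge1$. The covariate $X_t$ is known before $Y_t$ and may contain $Y_{t-1}$. Put $\mathcal G_t=\sigma(X_{t'},Y_{t'-1}:t'\le t)$. Let $q_t(\tau)$ and $e_t(\tau)$ be the conditional quantile and expectile of $Y_t$ given $\mathcal G_t$, and set
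$$Q_t(v)=\log q_t(1-e^{-v}),$$
with the value $-\infty$ if the quantile is not positive. We observe $X_1,Y_1,\dots,Y_{n-1},X_n$. The target $q_n(\tau)$ is random, and probabilities refer to the joint law of data and target.

The size of the past is measured by $R_t$, the smallest integer $R\ge1$ such that $|X_{t+1-j}|\le Re^{\sqrt j}$ for all $j\ge1$. Let $r>0$, and let $B$ be a nondecreasing function from the positive integers to $[1,\infty)$.

**Condition $\mathcal M(r,B)$.** One has $\mathbb E\log_+^3|X_0|\le B(1)$. There is a fixed measurable function $(a_t,\gamma_t)$ of $(X_t,X_{t-1},\dots)$ such that almost surely, with $b=B(R_t)$,
$$|a_t|\le b,\qquad 1/b\le\gamma_t\le b,\qquad |Q_t(v)-a_t-\gamma_tv|\le be^{-rv}\quad\text{for }v\ge b.\tag{1}$$

Thus $\gamma_t$ is the conditional tail index, and $-r$ plays the role of the second-order parameter $\rho$. The constants may deteriorate at any speed after large observations.

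A *memory profile* is a nonincreasing sequence with $w_1=1$ and $w_j\to0$. Let $\tilde X_t=1/2+\arctan(X_t)/\pi\in(0,1)^p$, coordinatewise, and put
$$d_w(t,t')=\sup_{j\ge1}w_j|\tilde X_{t+1-j}-\tilde X_{t'+1-j}|,\qquad \mathcal K_w(\delta)=\prod_{j\ge1}\max(1,w_j/\delta)^p.$$
The next two conditions are required almost surely for all $t,t'$, with $b=B(\max(R_t,R_{t'}))$.

**Condition $\mathcal L_\gamma(w,B)$.** One has $|\gamma_t-\gamma_{t'}|\le b\,d_w(t,t')$.

**Condition $\mathcal L_q(w,B)$.** One has $|Q_t(v)-Q_{t'}(v)|\le b\,(v\,d_w(t,t')+e^{-rv})$ for $v\ge b$.

The latter is a quantile form of the Lipschitz condition $\mathcal L_\omega$ of [7]. Under $\mathcal M(r,B)$ it implies $\mathcal L_\gamma(w,B)$. It holds, with a larger $B$, if $a_t$ and $\gamma_t$ are both Lipschitz in the sense of $\mathcal L_\gamma$. For expectiles we add the following.

**Condition $\mathcal E$.** Almost surely, $r\le\gamma_t\le1-1/B(R_t)$ and $\mathbb E((Y_t)_-|\mathcal G_t)\le B(R_t)$.

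### 2.2. The recurrence sample

The randomized probability integral transform gives
$$Y_t=q_t(1-e^{-E_t}),$$
where the *shock* $E_t$ is standard exponential and independent of $\mathcal G_t$. We add the auxiliary randomization at time $t$ to $\mathcal G_{t+1}$. This does not change the conditional quantiles, and it makes $E_t$ measurable with respect to $\mathcal G_{t+1}$.

A *label* $c_t$ is a fixed, countably valued, measurable function of $(X_t,X_{t-1},\dots)$. Let $\dots<t_{-1}<t_0=n<t_1<\cdots$ be the times at which $c_t=c_n$.

**Proposition 2.1.** *For every strictly stationary process and every label, the following hold.*

*(i) All the $t_i$ are almost surely finite. For any finite set $\mathcal C$ of labels and integers $N,l\ge1$,*
$$\mathbb P(c_n\in\mathcal C,\ t_0-t_{-N}\ge l)\le N|\mathcal C|/l.$$

*(ii) For each $i$, the process $((X,Y,E)_{t_i+j})_{j\in\mathbb Z}$ has the same law as $((X,Y,E)_{t_0+j})_{j\in\mathbb Z}$.*

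*(iii) The shocks $E_{t_i}$, $i\in\mathbb Z$, are i.i.d. standard exponential and independent of $c_n$.*

Part (iii) holds even though the present label may be a function of the earlier shocks. In [7], the i.i.d. limit is explained by the separation in time of the selected observations. No separation is needed here.

Given a profile $\omega$ and a bandwidth $h\in(0,1)$, we use the label
$$c_t=\big(R_t,\ (\lfloor\omega_j\tilde X_{t+1-j}/h\rfloor)_{j\ge1}\big).$$
Only lags with $\omega_j>h$ give nonzero entries. For computation, $R_t$ is replaced by $\hat R_t$, which is defined in the same way from the lags $j\le\ell$.

The *recurrence sample* consists of the responses at the $N$ most recent times in $[\ell,n-1]$ that have the same computed label as time $n$. Order it as $Y_{(1)}\ge\dots\ge Y_{(N)}$. For $k<N$, the estimators of Hill [12] and Weissman [24], and the associated expectile estimator, are
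$$\hat\gamma_n=\frac1k\sum_{i=1}^k\log\frac{Y_{(i)}}{Y_{(k+1)}},\qquad \hat q_n(\tau)=Y_{(k+1)}\Big(\frac{k}{N(1-\tau)}\Big)^{\hat\gamma_n},\qquad \hat e_n(\tau)=(1/\hat\gamma_n-1)^{-\hat\gamma_n}\hat q_n(\tau).$$
They take arbitrary values when these definitions do not apply.

### 2.3. When extrapolation is possible

**Theorem 2.2.** *Let $w$ be a memory profile.*

*(i) Suppose that $jw_j\to0$. Take $\omega_j=j^{-2}$, $h=\lceil\log n/(10p)\rceil^{-2}$, $N=\lfloor n^{1/2}\rfloor$ and $k=\lfloor n^{1/4}\rfloor$. For every process satisfying $\mathcal M(r,B)$ and $\mathcal L_\gamma(w,B)$ for some $r$ and $B$, and every $A>1$,*
$$\sup_{n^{-A}\le1-\tau\le n^{-1/A}}\Big|\frac{\hat q_n(\tau)}{q_n(\tau)}-1\Big|\xrightarrow{\ \mathbb P\ }0.$$

*(ii) Suppose that $jw_j\not\to0$. For every sequence of estimators $\bar q_n$ there is a process for which $\bar q_n/q_n(1-1/n)$ does not converge to 1 in probability. Each coordinate of its covariate $X_t$ equals $Y_{t-1}$, its conditional tails are exactly Pareto, and it satisfies $\mathcal M(r,B)$ and $\mathcal L_q(w,B)$ for every $r$, with $B\equiv21$.*

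The threshold has a simple origin. A sample of size $n$ can learn the effect of about $\log n$ lags. The remaining error in the tail index is of order $w_{\log n}$, and extrapolation multiplies it by $\log n$. Hence the universal consistency that holds in the centre of the distribution has no unrestricted analogue for extremes. The obstruction is the memory of the tail index, since part (i) assumes no modulus of continuity for the scale.

### 2.4. Confidence bands and optimal rates

Let $\mathcal P(r,w,B)$ be the class of strictly stationary processes satisfying $\mathcal M(r,B)$ and $\mathcal L_q(w,B)$. In this section $\omega=w$.

**Theorem 2.3.** *Suppose that $k\to\infty$, $k<N$, and*
$$\frac{N\mathcal K_w(h/2)}{n}\to0,\qquad \sqrt k\,\Big(h\,\frac{\log N}{\log k}+\Big(\frac kN\Big)^r\Big)\to0.\tag{2}$$
*Then, uniformly over $\mathcal P(r,w,B)$, one has $\sqrt k(\hat\gamma_n/\gamma_n-1)\xrightarrow{d}\mathcal N(0,1)$ and*
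$$\sup_{\tau\ge1-1/N}\Big|\frac{\sqrt k}{\log(k/(N(1-\tau)))}\log\frac{\hat q_n(\tau)}{q_n(\tau)}-\sqrt k(\hat\gamma_n-\gamma_n)\Big|\xrightarrow{\ \mathbb P\ }0.\tag{3}$$
*Consequently, with $z_{1-\alpha/2}$ the standard normal quantile, the band*
$$\hat q_n(\tau)\exp\Big(\pm z_{1-\alpha/2}\frac{\hat\gamma_n}{\sqrt k}\log\frac{k}{N(1-\tau)}\Big),\qquad 1-1/N\le\tau<1,\tag{4}$$
*contains $q_n(\tau)$ simultaneously for all these $\tau$ with probability tending to $1-\alpha$. Under Condition $\mathcal E$, the same statements hold for $\hat e_n$ and $e_n$.*

To state the optimal rate, let $\delta_n\in(0,1)$ be the unique solution of
$$\delta^{-2-1/r}\,\mathcal K_w(\delta)=n.\tag{5}$$
Measure the error of a quantile estimator by
$$\mathcal D_n(\bar q,\tau)=\frac{|\log(\bar q(\tau)/q_n(\tau))|}{\log(1/(1-\tau))}.$$

**Theorem 2.4.** *(i) For every $\varepsilon>0$ there are $A,C>0$ such that, with $h=A\delta_n$, $k=\lceil h^{-2}\rceil$ and $N=\lceil kh^{-1/r}\rceil$,*
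$$\limsup_n\sup_{\mathcal P(r,w,B)}\mathbb P\Big(|\hat\gamma_n-\gamma_n|+\sup_{\tau\ge1-1/n}\mathcal D_n(\hat q_n,\tau)>C\delta_n\Big)\le\varepsilon.$$

*(ii) If $B(1)\ge\max(2,1/r)$, there is $c>0$ such that, for large $n$, all estimators $\bar\gamma,\bar q$ and every $\tau\ge1-1/n$,*
$$\sup_{\mathcal P(r,w,B)}\mathbb P(|\bar\gamma-\gamma_n|\ge c\delta_n)\ge\frac18,\qquad \sup_{\mathcal P(r,w,B)}\mathbb P(\mathcal D_n(\bar q,\tau)\ge c\delta_n)\ge\frac18.$$

Solving (5) gives the following rates.

| Memory profile | Order of $\delta_n$ |
|---|---|
| $w_j=\mathbb 1\{j\le J\}$ | $n^{-1/(2+Jp+1/r)}$ |
| $w_j=e^{-\lambda(j-1)}$ | $\exp(-\sqrt{2\lambda\log n/p})$ |
| $w_j=j^{-a}$ | $(\log n)^{-a}$ |

For $J=1$ this is the rate discussed in [7] under Lipschitz conditions. It is obtained here with no assumption on serial dependence beyond stationarity.

Gaussian inference is available at every slower rate. Given $k\to\infty$ with $\sqrt k\,\delta_n\to0$, choose $h\ge1/k$ such that $\delta_n/h\to0$ and $\sqrt k\,h\to0$. Then (2) holds with $N=\lceil h^{-2-1/r}\rceil$.

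## 3. Extremal regression with a hidden state

### 3.1. Framework

Many time series models transmit their infinite memory through a finite-dimensional state. We assume that neither the state nor the recursion is known.

For integers $d\ge0$, $s\ge1$ and $L\ge2$, let $\mathcal S(d,s,L)$ be the set of $C^s$ maps $\Psi=(\psi,a,\gamma):\mathbb R^d\times\mathbb R^p\to\mathbb R^d\times\mathbb R^2$ with two properties:

- the partial derivatives of orders $0,\dots,s$ at a point $z$ are bounded by $L(1+|z|)^L$;
- for all inputs $x_1,\dots,x_j$, the map $\psi(\cdot,x_j)\circ\dots\circ\psi(\cdot,x_1)$ is Lipschitz with constant $Le^{-j/L}$.

**Condition $\mathcal H(d,s,L)$.** There are $\Psi\in\mathcal S(d,s,L)$ and a stationary sequence $(S_t)$ such that $(S_t,a_t,\gamma_t)=\Psi(S_{t-1},X_t)$.

For $i\ge1$, let $\mathcal F_{d,s,L,i}\subset\mathcal S(d,s,L)$ be a $2^{-i}$-net of minimal cardinality for the norm $\sup_z|\Psi(z)|/(1+|z|)^{L+s+1}$. On the disjoint union of all these nets, put the probability
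$$\pi(f)=2^{-(d+s+L+i)}/|\mathcal F_{d,s,L,i}|,\qquad f\in\mathcal F_{d,s,L,i}.$$

Fix a level $v$. Run the recursion $f$ from the state 0 on the inputs $X_{t-\ell+1},\dots,X_t$, and call its last output $(a_t^f,\gamma_t^f)$. Let $z_t^f$ be the projection of $a_t^f+\gamma_t^fv$ on $[0,v^2]$. Up to a term free of $z$, the quantile check loss on the logarithmic scale is
$$\lambda_t(z)=(\log_+Y_t-z)_++e^{-v}z.$$
For $0\le i<\ell$, define probabilities
$$\pi_i(f)\propto\pi(f)\exp\Big(-v^{-5}\sum_{t=n-i}^{n-1}\mathbb 1\{\hat R_t\le\hat R_n\}\,\lambda_t(z_t^f)\Big),$$
and let $\check Q(v)$ be the smallest median of $z_n^f$ under $\bar\pi=\ell^{-1}\sum_i\pi_i$. With $v=\kappa\log n$ and $\kappa\in(0,1)$, set
$$\check\gamma_n=\check Q(v+1)-\check Q(v),\qquad \log\check q_n(\tau)=\check Q(v)+\check\gamma_n\Big(\log\frac1{1-\tau}-v\Big).$$
The only tuning parameter is $\kappa$.

### 3.2. Polynomial rates

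**Theorem 3.1.** *For all $\kappa,r,B,d,s,L$ as above, uniformly over the stationary processes satisfying $\mathcal M(r,B)$ and $\mathcal H(d,s,L)$,*
$$|\check\gamma_n-\gamma_n|+\sup_{\tau\ge1-1/n}\mathcal D_n(\check q_n,\tau)=O_{\mathbb P}\big(n^{-\kappa r}+n^{-(1-\kappa)s/(2s+d+p)}\log^{5/2}n\big).$$

Put $\beta=(2+(d+p)/s+1/r)^{-1}$. The choice $\kappa=\beta/r$ gives the rate $n^{-\beta}\log^{5/2}n$. With this choice, the band $\check q_n(\tau)(1-\tau)^{\pm n^{-\beta}\log^3n}$, $\tau\ge1-1/n$, has simultaneous coverage tending to 1. The exponent $\beta$ cannot be improved.

**Theorem 3.2.** *If $B(1)\ge\max(2,e^r)$, the lower bounds of Theorem 2.4(ii) hold over the class of Theorem 3.1, with $\delta_n$ replaced by $n^{-\beta}/\log n$. They hold even if the covariates are i.i.d. and $\psi$ is known.*

In terms of the exponent, therefore, neither serial dependence nor ignorance of the state and its recursion has any cost. For $d=0$ and $s=2$, $n^{-\beta}$ is the rate $n^{2\rho/(2-(p+4)\rho)}$ of [7], with $\rho=-r$.

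Now suppose that, for every $s$, Condition $\mathcal H(d,s,L)$ holds with some $L=L(s)$. The choice $\kappa=1/(2r+1)$ then gives
$$|\check\gamma_n-\gamma_n|+\sup_{\tau\ge1-1/n}\mathcal D_n(\check q_n,\tau)=O_{\mathbb P}(n^{-r/(2r+1)+\varepsilon})\quad\text{for every }\varepsilon>0.\tag{6}$$
The exponent $r/(2r+1)$ is the optimal one for an i.i.d. sample without covariates [11].

## 4. Time series models covered by the framework

We first show that hidden state models also fall within the scope of Section 2.

**Proposition 4.1.** *Conditions $\mathcal M(r,B)$ and $\mathcal H(d,s,L)$ imply $\mathcal L_q(w,B')$ for $w_j=e^{-(j-1)/(2L)}$ and some $B'$.*

*ARMA–GARCH model.* Let $X_t=Y_{t-1}$ and $Y_t=\mu_t+\sigma_t\varepsilon_t$, where
$$\mu_t=\phi_0+\sum_{i=1}^K\{\phi_iY_{t-i}+\vartheta_i(Y_{t-i}-\mu_{t-i})\},\qquad \sigma_t^2=\alpha_0+\sum_{i=1}^K\{\alpha_i(Y_{t-i}-\mu_{t-i})^2+\beta_i\sigma_{t-i}^2\}.$$
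Assume that $\alpha_0>0$, $\alpha_i,\beta_i\ge0$ and $\sum_i\beta_i<1$, and that $1+\sum_i\vartheta_iz^i$ has no zero in the closed unit disc.

**Proposition 4.2.** *Consider a stationary solution with $\mathbb E\log_+^3|Y_0|<\infty$ and with $\varepsilon_t$ independent of $\mathcal G_t$. Suppose that the quantile function of $\varepsilon_t$ satisfies $\log q_\varepsilon(1-e^{-v})=a_\varepsilon+\gamma v+O(e^{-r_0v})$, with $\gamma,r_0>0$. Then $\mathcal M(r,B)$ holds for some $B$ with $r=\min(r_0,\gamma)$, or with $r=r_0$ if $\mu_t\equiv0$. For every $s$, $\mathcal H(3K,s,L)$ holds for some $L$.*

Thus (6) holds for these models, although $\check q_n$ is given neither their orders nor their form.

*Dynamic tail index model.* In the spirit of [26], let $Y_t=e^{a_t}F_t^{\gamma_t}$ be stationary, where $F_t$ is unit Fréchet and independent of $\mathcal G_t$. Let $(a_t,\gamma_t)$ be generated as in $\mathcal H(d,s,L)$ by a map whose component $\gamma$ is positive, and assume that $\mathbb E\log_+^3|X_0|<\infty$.

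*Moving maxima model.* As in [23], let $\mathbf Y_t\in\mathbb R^p$ have coordinates $\max_{l,j}b_{lji}Z_{l,t-j}$, $1\le i\le p$. Here the $Z_{l,t}$ are i.i.d. unit Fréchet, and $l$ and $j\ge0$ range over finite sets. After shifting each sequence $Z_{l,\cdot}$, we may assume that for each $l$ some $b_{l0i}$ is positive. Let $Y_t$ be the first coordinate of $\mathbf Y_t$, let $X_t=\mathbf Y_{t-1}$, and assume that $\sum_lb_{l01}>0$.

**Proposition 4.3.** *Both models satisfy $\mathcal M(1,B)$ for some $B$. The moving maxima model satisfies $\mathcal H(0,s,L)$ for every $s$ and some $L$.*

## 5. Practical implementation

The band (4) requires only the computation of the labels and an ordinary Hill estimate. One choice of tuning parameters is valid for all the models of Section 4:
$$\omega_j=e^{1-\sqrt j},\qquad h=\exp(-(\log n)^{1/4}),\qquad k=\lceil1/h\rceil,\qquad N=\lceil\sqrt n\rceil.$$
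Indeed, $\omega$ dominates every geometric profile up to a constant, and $\log\mathcal K_\omega(h/2)=O((\log n)^{3/4})$. So (2) holds with $w=\omega$, for every $r>0$. This single band therefore has asymptotic coverage $1-\alpha$ in each model, and its relative width tends to 0 at all polynomial levels.

The convergence is slow, and Theorem 2.4 shows that polynomial rates require more structure than geometric memory. The estimator of Section 3 exploits such structure, but we do not give an efficient algorithm for it. We also do not address the data-driven choice of the threshold or finite-sample performance.

## Appendix: Proofs

Constants $C,c>0$ may depend on the parameters of the class, on $\kappa$, and on the bound $R$ imposed on $R_t$. Stochastic orders are uniform over the class, except in the proof of Theorem 2.2(i).

### A.1. Auxiliary results

**Lemma A.1.** *Uniformly under $\mathcal M(r,B)$, one has $\mathbb P(R_0>R)\to0$ as $R\to\infty$, and*
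$$\mathbb P(\hat R_t\ne R_t\text{ for some }\ell\le t\le n)=O(n^{-1/2}).$$

*Proof.* Markov's inequality gives $\mathbb P(R_0>R)\le B(1)\sum_j(\sqrt j+\log R)^{-3}$. The second event cannot occur if $|X_t|\le e^{\sqrt\ell}$ for $1\le t\le n$ and $|X_t|\le e^{\sqrt{\ell+1-t}}$ for $t\le0$. Its probability is thus at most $B(1)(n\ell^{-3/2}+\sum_{j>\ell}j^{-3/2})$. ∎

**Lemma A.2.** *Assume $\mathcal M(r,B)$ and put $G_t(y)=(e^{-a_t}y)^{-1/\gamma_t}$. Uniformly on $\{R_t\le R\}$, as $y\to\infty$,*
$$\mathbb P(Y_t>y|\mathcal G_t)=G_t(y)\{1+O(G_t(y)^r)\}.$$
*Under Condition $\mathcal E$, as $u\to0$,*
$$\log e_t(1-u)=\log q_t(1-u)-\gamma_t\log(1/\gamma_t-1)+O(u^r).$$

*Proof.* Put $v=-\log G_t(y)$. By (1), for a large constant $C$ and large $y$,
$$Q_t(v-Ce^{-rv})<\log y<Q_t(v+Ce^{-rv}).$$
This proves the first claim. Under $\mathcal E$, integration gives
$$\mathbb E((Y_t-y)_+|\mathcal G_t)=\frac{\gamma_t}{1-\gamma_t}\,yG_t(y)\{1+O(G_t(y)^r)\},$$
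and the conditional mean $\mu$ is bounded. The expectile $y=e_t(1-u)$ solves $(1-2u)\mathbb E((Y_t-y)_+|\mathcal G_t)=u(y-\mu)$, so it tends to infinity uniformly. Since $1/y=O(G_t(y)^{\gamma_t})$ and $r\le\gamma_t<1$, we obtain $G_t(y)=u(1/\gamma_t-1)(1+O(u^r))$. Take logarithms and use (1). ∎

The next lemma treats the Hill estimator when the parameters may depend on the earlier shocks. Write $\varphi(x)=(x-1)\mathbb 1\{x>0\}$.

**Lemma A.3.** *For each $n$, let $(\mathcal A_i)$ be a filtration. For $0\le i<N$, let $E_i$ be standard exponential, independent of $\mathcal A_i$ and $\mathcal A_{i+1}$-measurable. Let $(a_i,\gamma_i)$ be $\mathcal A_i$-measurable. Let $W_i=Q_i(E_i)$, where $Q_i$ is nondecreasing and satisfies (1) with a fixed $b$. Suppose that $k\to\infty$, $v=\log(N/k)\to\infty$, and*
$$|\gamma_i-\gamma_0|\le\eta,\qquad |a_i-a_0|+\eta v\le\epsilon,$$
*for deterministic $\eta$ and $\epsilon=O(1)$. Put $\hat\gamma=k^{-1}\sum_{i=1}^k(W_{(i)}-W_{(k+1)})$ and $M^\circ=\sum_i\varphi(E_i-v)$. Then $M^\circ/\sqrt k\xrightarrow{d}\mathcal N(0,1)$, and*
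$$W_{(k+1)}=a_0+\gamma_0v+O_{\mathbb P}(\epsilon+k^{-1/2}+e^{-rv}),\tag{7}$$
$$\hat\gamma=\gamma_0(1+M^\circ/k)+O_{\mathbb P}\big(\eta+e^{-rv}+k^{-1/3}(\epsilon+k^{-1/2})^{2/3}\big).\tag{8}$$
*If also $\eta v\to0$ and $N^{-1}\sum_i|a_i-a_0|\to0$ in probability, then the remainder in (7) is $o_{\mathbb P}(1)$.*

*Proof.* The $E_i$ are i.i.d. The summands of $M^\circ$ have mean 0, variance $k/N$ and third absolute moment $O(k/N)$, so Lyapunov's theorem gives its limit. Also $E_{(k+1)}=v+O_{\mathbb P}(k^{-1/2})$.

*Step 1: removal of the second-order term.* Put $W_i'=a_i+\gamma_iE_i$ and $W'_{(k+1)}=a_0+\gamma_0v+\hat z$. Each $W'_i$ lies between $a_0-(\epsilon-\eta v)+(\gamma_0-\eta)E_i$ and $a_0+(\epsilon-\eta v)+(\gamma_0+\eta)E_i$. Both bounds increase with $E_i$ for large $n$. Hence
$$|\hat z|\le\epsilon+O_{\mathbb P}(k^{-1/2}).$$

Fix a large $K$ and put $\zeta=be^{-r(v-K)}$. If $E_i\ge v-K$, then $|W_i-W_i'|\le\zeta$. If $E_i<v-K$, monotonicity shows that both $W_i$ and $W_i'$ are at most $a_0+\gamma_0v+\epsilon-K/b+\zeta$. With probability tending to 1, this is less than $W'_{(k+1)}-\zeta$. The top $k+1$ order statistics of the two samples then differ by at most $\zeta$. This proves (7), and it suffices to prove (8) for the $W_i'$.

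*Step 2: a martingale representation.* Define the $\mathcal A_i$-measurable levels
$$v_i(z)=(a_0+\gamma_0v+z-a_i)/\gamma_i,$$
and put $M(z)=\sum_i\varphi(E_i-v_i(z))$. The $W_i'$ have continuous conditional laws, so there are no ties, and exactly $k$ indices satisfy $E_i>v_i(\hat z)$. Their Hill estimator is therefore
$$\frac1k\sum_i\gamma_i(E_i-v_i(\hat z))_+=(\gamma_0+O(\eta))\,(1+M(\hat z)/k).\tag{9}$$

*Step 3: a maximal inequality.* Let $\Delta=\epsilon+Kk^{-1/2}$, with $K\ge1$. For $|z|\le\Delta$ we have $|v_i(z)-v|\le2b\Delta$. If $E$ is standard exponential, then $\mathbb E\varphi(E-x)=0$ for $x\ge0$. For $x<x'$ within a bounded distance of $v$,
$$|\varphi(E-x)-\varphi(E-x')|\le(x'-x)\mathbb 1\{E>x\}+C\mathbb 1\{x<E\le x'\}.\tag{10}$$
The first two moments of the right-hand side are at most $C(x'-x)k/N$. Orthogonality of martingale differences gives $\mathbb E(M(z)-M^\circ)^2\le Ck\Delta$.

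Divide $[-\Delta,\Delta]$ into $J$ equal intervals. On an interval $[z',z'']$, the quantity $|M(z)-M(z')|$ is at most the sum over $i$ of the bounds (10) with $x=v_i(z')$ and $x'=v_i(z'')$. This sum has a compensator at most $Ck\Delta/J$, and its martingale part has variance at most $Ck\Delta/J$. Bounding each maximum by the root of the sum of squares gives
$$\mathbb E\sup_{|z|\le\Delta}|M(z)-M^\circ|\le C\big(\sqrt{Jk\Delta}+k\Delta/J\big).$$
With $J=\lceil(k\Delta)^{1/3}\rceil$, this is at most $C(k\Delta)^{2/3}$. Since $|\hat z|\le\Delta$ with probability close to 1 for large $K$, (9) yields (8).

*Step 4: the last assertion.* For fixed $z$, the count $\sum_i\mathbb 1\{E_i>v_i(z)\}$ has compensator $\sum_ie^{-v_i(z)}=k(e^{-z/\gamma_0}+o_{\mathbb P}(1))$. Its martingale part is $O_{\mathbb P}(\sqrt k)$. Taking $z$ slightly positive and slightly negative shows that $\hat z\to0$ in probability. ∎

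**Lemma A.4.** *Let $(X_t,c_t)$ be stationary, with $c_t$ finitely valued, and let $(E_t)$ be an independent i.i.d. standard exponential sequence. Let $\epsilon=e^{-rv_0}\in(0,1)$. Let $g$ be an absolutely continuous function that vanishes on $[0,v_0]$ and satisfies $0\le g'\le\epsilon$. Put*
$$\log Y_t=E_t+\xi(c_t)g(E_t),$$
*where $\xi$ takes arbitrary values in $\{0,1\}$ on a set $\mathcal C$ and vanishes elsewhere. Suppose that, with probability at least $3/4$, $c_n$ belongs to $\mathcal C$ and occurs at most $\epsilon^{-2-1/r}$ times among $c_1,\dots,c_{n-1}$. Then every estimator of $\xi(c_n)$ is wrong with probability at least $3/16$, for some $\xi$.*

*Proof.* Integration by parts gives $\mathbb Eg(E)=\mathbb Eg'(E)$. The Kullback–Leibler divergence of the law of $E+g(E)$ from that of $E$ is therefore
$$\mathbb E\{g(E)-\log(1+g'(E))\}=\mathbb E\{g'(E)-\log(1+g'(E))\}\le\epsilon^{2+1/r}/2.$$
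Give the bits of $\xi$ independent uniform priors. Condition on $(X_t,c_t)_{t\in\mathbb Z}$ and on all bits other than $\xi(c_n)$. On the stated event, the two possible laws of the data have divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The conditional error probability is thus at least $1/4$. ∎

**Lemma A.5.** *Assume $\mathcal M(r,B)$ and $\mathcal H(d,s,L)$, and put $D=(d+p)/s$ and $\delta=2^{-i}$.*

*(i) On $\{R_t\le R\}$, one has $|S_{t-j}|+|X_{t-j}|\le Ce^{L\sqrt j}$ for all $j\ge0$.*

*(ii) One has $\log|\mathcal F_{d,s,L,i}|\le C\delta^{-D}$.*

*(iii) Some $f\in\mathcal F_{d,s,L,i}$ satisfies $|a_t^f-a_t|+|\gamma_t^f-\gamma_t|\le C(\delta+e^{-\ell/(2L)})$ on $\{R_t\le R\}$, for all $t$.*

*Proof.* Let $(y_j)$ be any sequence in $\mathbb R^d$. Start a recursion $\psi$ of the class from $y_{t-J}$ at time $t-J$. By telescoping and contraction, its value at time $t$ differs from $y_t$ by at most
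$$L\sum_{0\le j<J}e^{-j/L}\,|\psi(y_{t-j-1},X_{t-j})-y_{t-j}|.\tag{11}$$

(i) Contraction and stationarity show that $S_t$ is the limit in probability of the recursion started from 0 in the remote past. This part uses only the moment bound in $\mathcal M(r,B)$. Apply (11) with $y\equiv0$, together with $|X_{t-j}|\le Re^{1+\sqrt j}$ and the growth bound on $\psi$.

(ii) By [17], the unit ball of $C^s$ on a cube of $\mathbb R^{d+p}$ has metric entropy at most $C\varepsilon^{-D}$ in the supremum norm. Rescale the cube $|z|\le2^m$ to the unit cube. The derivatives are then bounded by $C2^{m(L+s)}$. On the shell $2^{m-1}<|z|\le2^m$, or on the unit cube when $m=0$, a precision $c\delta2^{m(L+s+1)}$ suffices. This costs entropy at most $C(\delta2^m)^{-D}$, and nothing once $\delta2^m$ exceeds a constant. Sum over $m$. Moving the centres into the class at most doubles the radius.

(iii) Choose $f$ within $\delta$ of $\Psi$, and apply (11) to its recursion with $y=S$. By (i), its state at time $t-1$ differs from $S_{t-1}$ by at most
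$$Ce^{-\ell/L}e^{L\sqrt\ell}+C\delta\sum_je^{-j/L}e^{C\sqrt j}.$$
The first term accounts for starting at 0. The output map is locally Lipschitz, which gives the claim. ∎

### A.2. Proofs of the results of Section 2

**Proof of Proposition 2.1.** (i) Among the times $1,\dots,l$, at most $N|\mathcal C|$ carry a label in $\mathcal C$ that has previously occurred fewer than $N$ times since time 1. These include every time whose label is in $\mathcal C$ and whose $N$th previous recurrence is at distance at least $l$. Taking expectations gives the bound. Letting $l\to\infty$ and then enlarging $\mathcal C$ shows that $t_{-N}$ is finite. Reversing time shows that $t_N$ is finite.

(ii) Let $\mathbf Z_t$ be the whole process viewed from time $t$. For measurable $f\ge0$ and $i\ge1$, stationarity gives
$$\mathbb Ef(\mathbf Z_{t_i})=\sum_{j\ge1}\mathbb E[f(\mathbf Z_{n+j});\,t_i=n+j]=\sum_{j\ge1}\mathbb E[f(\mathbf Z_n);\,t_{-i}=n-j]=\mathbb Ef(\mathbf Z_n).$$
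The case $i\le-1$ is symmetric.

(iii) For $i\ge0$, the $t_i$ are stopping times. Splitting according to the value of $t_i$ shows that $E_{t_i}$ is standard exponential and independent of $\mathcal G_{t_i}$. It is also $\mathcal G_{t_{i+1}}$-measurable. This proves the claim for $(E_{t_i})_{i\ge0}$. By (ii), the same holds for $(E_{t_i})_{i\ge-N}$, for every $N$. ∎

**A common reduction.** Fix $R$. At most $R\mathcal K_\omega(h/2)$ labels have $R_t\le R$. At most $\log_2\mathcal K_\omega(h/2)$ lags satisfy $\omega_j>h$, and this number is below $\ell$ in all our applications. By Lemma A.1 and Proposition 2.1(i), outside an event of probability at most
$$\mathbb P(R_0>R)+O(n^{-1/2})+NR\,\mathcal K_\omega(h/2)/\ell,\tag{12}$$
we have $R_n\le R$ and the recurrence sample is $Y_{t_{-N}},\dots,Y_{t_{-1}}$.

By Proposition 2.1(ii), we may replace this sample by $Y_{t_0},\dots,Y_{t_{N-1}}$, provided that we move the target from time $t_0$ to time $t_N$. From now on, write $(a_i,\gamma_i,E_i)$ for the values at time $t_i$. All these times have the same value of $R_t$, and their mutual $d_\omega$-distances are at most $h$.

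Conditionally on $\{R_{t_0}\le R\}$, we are in the setting of Lemma A.3, with $\mathcal A_i=\mathcal G_{t_i}$ and $b=B(R)$. With $u=1-\tau$ and $v=\log(N/k)$, (1) gives
$$\log\frac{\hat q_n(\tau)}{q_{t_N}(\tau)}=(\hat\gamma_n-\gamma_N)\log\frac k{Nu}+(W_{(k+1)}-a_N-\gamma_Nv)+O(u^r).\tag{13}$$

**Proof of Theorem 2.2.** (i) Put $m=\lceil\log n/(10p)\rceil$. Since $x^J/J!\le e^x$,
$$\mathcal K_\omega(h/2)=\prod_j\max(1,\sqrt2\,m/j)^{2p}\le e^{2\sqrt2\,pm}=O(n^{3/10}).$$
So (12) can be made arbitrarily small. Two histories with the same label differ at lag $j$ by at most $\min(1,(j/m)^2)$. Since $jw_j\to0$, their $d_w$-distance is at most
$$\sup_jw_j\min(1,(j/m)^2)=o(1/m).$$
Lemma A.3 applies with $\eta=o(1/\log n)$ and $\epsilon=O(1)$. By (8), $\hat\gamma_n-\gamma_N=o_{\mathbb P}(1/\log n)$.

The scale $a_t$ is a measurable function of $(\tilde X_t,\tilde X_{t-1},\dots)$, which takes values in a compact product space. Given $\varepsilon>0$, Lusin's theorem provides a continuous function $a'_t$ of this history such that $\mathbb E\min(1,|a_t-a'_t|)\le\varepsilon$. By Proposition 2.1(ii), the same bound holds at each random time $t_i$. The oscillation of $a'$ among histories with a common label tends to 0 uniformly. Hence
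$$\max_{i\le N}\mathbb E\min(1,|a_i-a_0|)\to0.$$
The last assertion of Lemma A.3 now shows that the second term in (13) is $o_{\mathbb P}(1)$. The first term is $o_{\mathbb P}(1)$ uniformly over the stated levels.

(ii) Choose $c>0$ and increasing integers $m_l\ge4$ such that $m_lw_{m_l}\ge c$ and $w_{m_{l+1}}\le w_{m_l}/2$. Let $(\zeta_t)$ be i.i.d. uniform signs, independent of an i.i.d. standard exponential sequence $(E'_t)$. For functions $\xi_l:\{-1,1\}^{m_l}\to\{0,1\}$, set
$$\gamma_t=1+\frac14\sum_lw_{m_l}\,\xi_l(\zeta_{t-1},\dots,\zeta_{t-m_l}),\qquad Y_t=\zeta_t\exp(\gamma_tE'_t).$$
Then $1\le\gamma_t\le3/2$, $\mathbb E\log_+^3|Y_t|\le21$, and $Q_t(v)=\gamma_t(v-\log2)$ for $v>\log2$. If the signs of two histories first differ at lag $j$, their $d_w$-distance is at least $w_j/2$. Their tail indices differ by at most $\frac14\sum_{m_l\ge j}w_{m_l}\le w_j/2$. The stated conditions therefore hold.

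Give all the bits of all the $\xi_l$ independent uniform priors, and take $n=2^{m_l-1}$. The word $(\zeta_{n-1},\dots,\zeta_{n-m_l})$ equals the corresponding word at a given earlier time with probability $2^{-m_l}$. This remains true when the words overlap, because each constraint involves a new sign when they are read in time order. With probability at least $1/2$, the present word thus differs from the words at times $0,\dots,n-1$. On this event, the data do not depend on its bit.

Changing that bit changes $Q_n(\log n)$ by $w_{m_l}(m_l-2)\log2/4\ge c/12$. Averaged over the prior, the logarithmic error of $\bar q_n$ is therefore at least $c/24$ with probability at least $1/4$. By the reverse Fatou lemma, there is a fixed choice of $(\xi_l)$ for which the limit superior of this probability is at least $1/4$. ∎

**Proof of Theorem 2.3.** The first condition in (2) makes (12) arbitrarily small. Condition $\mathcal L_q$ gives $|\gamma_i-\gamma_0|\le bh$. Applying it at level $v$ and using (1) gives $|a_i-a_0|\le C(hv+e^{-rv})$. We may therefore take, for all $i\le N$,
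$$\eta=bh,\qquad\epsilon=C(hv+e^{-rv}).\tag{14}$$
By (2), $\eta+e^{-rv}=o(k^{-1/2})$ and $\epsilon=o(k^{-1/2}\log k)$. Then (8) gives
$$\sqrt k(\hat\gamma_n/\gamma_N-1)=M^\circ/\sqrt k+o_{\mathbb P}(1).$$

By (7), the last two terms in (13) are $o_{\mathbb P}(k^{-1/2}\log k)$, uniformly for $u\le1/N$. At these levels $\log(k/(Nu))\ge\log k$. This proves (3), and the coverage statement follows.

Under $\mathcal E$, Lemma A.2 shows that the logarithmic errors of $\hat e_n$ and $\hat q_n$ differ by $O_{\mathbb P}(k^{-1/2})+O(N^{-r})$. This difference is negligible for the same reason. ∎

**Proof of Theorem 2.4.** (i) For $A\ge2$, (5) gives $N\mathcal K_w(h/2)/\ell\le CA^{-2-1/r}$. Choose first $R$ and then $A$ to make (12) small and $N\le n$. Now $k^{-1/2}\le h$, $e^{-rv}\le h$ and $v=O(\log(1/h))$. With (14), Lemma A.3 gives
$$\hat\gamma_n-\gamma_N=O_{\mathbb P}(h),\qquad W_{(k+1)}-a_N-\gamma_Nv=O_{\mathbb P}(hv).$$
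Since $v\le\log n\le\log(1/u)$, the result follows from (13).

(ii) We construct a periodic design whose histories are well separated. Put
$$m=\#\{j:w_j>\delta_n\}\ge1,\qquad T=\lceil2^m\mathcal K_w(\delta_n)\rceil\ge2m,\qquad\epsilon=\delta_n/32.$$
Draw $\tilde x_i$, $i\in\mathbb Z/T\mathbb Z$, independently and uniformly from $[1/4,3/4]^p$.

Fix distinct phases $t,t'$. The $m$ edges $\{t-j,t'-j\}$, $0\le j<m$, form a forest. Indeed, a cycle would require the $m$ consecutive residues $t-j$ to contain a whole coset of the subgroup generated by $t'-t$. This is impossible because $m\le T/2$. Removing leaves one at a time gives
$$\mathbb P(d_w(t,t')\le\epsilon)\le\prod_{j\le m}(4\epsilon/w_j)^p=8^{-mp}/\mathcal K_w(\delta_n).$$
Call a phase *isolated* if its distance from every other phase exceeds $\epsilon$. A given phase fails to be isolated with probability at most $4^{-m}\le1/4$. Fix a realization in which at least three quarters of the phases are isolated.

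Let $\tilde X_t$ run through this periodic sequence from a uniform random phase, and let $c_t$ be the phase. Then $R_t=1$. In Lemma A.4, let $\mathcal C$ be the set of isolated phases and take $g(v)=\epsilon(v-v_0)_+$.

An isolated phase is identified by its history, so $\xi(c_t)$ is a function of the past covariates. We have $\gamma_t=1+\epsilon\xi(c_t)$ and $a_t=-\epsilon v_0\xi(c_t)$, with $|a_t|\le1/r$. The remainder in (1) is at most $\epsilon(v_0-v)_+\le e^{-rv}/r$. If $\xi(c_t)\ne\xi(c_{t'})$, then $d_w(t,t')>\epsilon$, so $\mathcal L_q$ holds. All these processes belong to $\mathcal P(r,w,B)$.

The present phase has occurred at most $n/T\le\epsilon^{-2-1/r}$ times before, so Lemma A.4 applies. The two possible values of $\gamma_n$ differ by $\epsilon$. Moreover, $\delta_n\ge n^{-r/(2r+1)}$ implies $v_0\le\log n/(2r+1)+O(1)$. For $u\le1/n$ and large $n$, the two possible values of $\log q_n(1-u)$ therefore differ by
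$$\epsilon(\log(1/u)-v_0)\ge c\,\epsilon\log(1/u).$$
An error smaller than half of either separation would identify $\xi(c_n)$. ∎

### A.3. Proofs of the results of Sections 3 and 4

**Proof of Theorem 3.1.** Fix $R$, and put $I_t=\mathbb 1\{R_t\le R\}$, $u=e^{-v}$ and $z_t^*=Q_t(v)$. We study the estimator whose weights use $I_t$ in place of $\mathbb 1\{\hat R_t\le\hat R_n\}$. By Lemma A.1, it agrees with the actual estimator on $\{R_n=R\}$, except on an event of vanishing probability. Since $R_n$ is uniformly tight, it suffices to treat each fixed $R$. For large $n$, we have $0<z_t^*\le v^2$ whenever $I_t=1$.

*Step 1: curvature of the loss.* Work on $\{I_t=1\}$. Let $z\in[0,v^2]$ be $\mathcal G_t$-measurable, and put $x=|z-z_t^*|$ and
$$\Lambda=\lambda_t(z)-\lambda_t(z_t^*)=\int_{z_t^*}^z\big(u-\mathbb 1\{\log_+Y_t>y\}\big)\,dy.$$
Write $\bar H(y)=\mathbb P(\log_+Y_t>y|\mathcal G_t)$. Since $z_t^*$ is the conditional $(1-u)$-quantile of $\log_+Y_t$, the conditional mean $\bar\Lambda$ of $\Lambda$ is the integral of $|\bar H-u|$ over the interval between $z$ and $z_t^*$. The Cauchy–Schwarz inequality gives
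$$\mathbb E(\Lambda^2|\mathcal G_t)\le x(2ux+\bar\Lambda)\le2uv^4\min(1,x^2)+v^2\bar\Lambda.$$

By Lemma A.2, $\bar H(y)=ue^{-(y-z_t^*)/\gamma_t}+O(u^{1+r})$ for $|y-z_t^*|\le1$. Integrating this gives
$$\bar\Lambda\ge cu\min(1,x^2)-Cu^{1+2r},\qquad\text{and}\qquad \bar\Lambda\le Cu(x^2+u^{2r})\ \text{ if }x\le1.\tag{15}$$
Put $\eta=v^{-5}$. Since $|\eta\Lambda|\le1$ and $1-e^{-y}\ge y-y^2$ for $|y|\le1$, we obtain for large $n$
$$\mathbb E(1-e^{-\eta\Lambda}|\mathcal G_t)\ge\eta u\{c\min(1,x^2)-Cu^{2r}\}.\tag{16}$$

*Step 2: an oracle inequality.* Let $\Lambda_t^f=\lambda_t(z_t^f)-\lambda_t(z_t^*)$ if $I_t=1$, and $\Lambda_t^f=0$ otherwise. For $0\le t<\ell$, define the $\mathcal G_t$-measurable probabilities
$$\nu_t(f)\propto\pi(f)\exp\Big(-\eta\sum_{0\le j<t}\Lambda_j^f\Big).$$
For any candidate $f_0$, telescoping gives
$$-\sum_{t=0}^{\ell-1}\log\sum_f\nu_t(f)e^{-\eta\Lambda_t^f}=-\log\sum_f\pi(f)e^{-\eta\sum_t\Lambda_t^f}\le\eta\sum_t\Lambda_t^{f_0}+\log\frac1{\pi(f_0)}.$$
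Suppose that $|z_t^{f_0}-z_t^*|\le\epsilon\le1$ whenever $I_t=1$. Take expectations, using $-\log y\ge1-y$ and (16) on the left, and (15) on the right.

By stationarity, $\nu_i$ and the variables at time $i$ have the same joint law as $\pi_i$ and the variables at time $n$. We obtain
$$\mathbb E\Big[I_n\sum_f\bar\pi(f)\min(1,|z_n^f-z_n^*|^2)\Big]\le C\Big(\epsilon^2+u^{2r}+\frac{v^5\log(1/\pi(f_0))}{nu}\Big).$$
At least half of the mass of $\bar\pi$ is as far from $z_n^*$ as the median is. So the same bound holds, up to a factor 2, for $\mathbb E[I_n\min(1,|\check Q(v)-Q_n(v)|^2)]$.

*Step 3: choice of the candidate.* Choose a dyadic $\delta$ of order $(nu)^{-s/(2s+d+p)}$. Lemma A.5 provides $f_0$ with $\epsilon\le C(v\delta+u^r)$ and $\log(1/\pi(f_0))\le C\delta^{-D}\le Cnu\delta^2$. Hence
$$\check Q(v)-Q_n(v)=O_{\mathbb P}(u^r+v^{5/2}\delta).$$
The same holds at level $v+1$. By (1), $Q_n(v+1)-Q_n(v)=\gamma_n+O_{\mathbb P}(u^r)$. This gives the bound for $\check\gamma_n$, and (1) then gives the bound for $\check q_n$. ∎

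**Proof of Theorem 3.2.** Let $\epsilon=c_1n^{-\beta}=e^{-rv_0}$ and $\epsilon'=\epsilon/(v_0+1)$. Put $J=\lfloor c_2(\epsilon')^{-1/s}\rfloor$, and let the $X_t$ be i.i.d. uniform on $\{1/J,\dots,1\}^p$. Use the recursion
$$\psi(y,x)=(x^1,y^1/2,\dots,y^{d-1}/2).$$
The label $c_t=(S_{t-1},X_t)$ takes $J^{d+p}$ values, at mutual distances at least $2^{-d}/J$.

Let $\chi$ be a smooth function with $0\le\chi\le1$, $\chi(0)=1$ and support in $(-1/2,1/2)^{d+p}$. Set $a\equiv0$ and
$$\gamma(z)=1+\epsilon'\sum_c\xi(c)\,\chi(2^dJ(z-c)).$$
For small $c_2$, all these maps belong to $\mathcal S(d,s,L)$.

In Lemma A.4, let $\mathcal C$ be the set of all labels and take $g(v)=\min(\epsilon(v-v_0)_+,\epsilon'v)$. Then $g(v)=\epsilon'v$ for $v\ge v_0+1$, and $|g(v)-\epsilon'v|\le e^re^{-rv}$ for all $v\ge0$. So $\mathcal M(r,B)$ and $\mathcal H(d,s,L)$ hold.

For $t<n$, reading the constraints in time order gives $\mathbb P(c_t=c_n)=J^{-(d+p)}$. The expected number of earlier occurrences of $c_n$ is thus at most $Cn\epsilon^D$. For small $c_1$, this is at most $\epsilon^{-2-1/r}/4$. By Markov's inequality, Lemma A.4 applies.

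The two possible tail indices differ by $\epsilon'$, which is of order $n^{-\beta}/\log n$. For $u\le1/n$ and large $n$, the two possible log-quantiles differ by $\epsilon'\log(1/u)$. ∎

**Proof of Proposition 4.1.** Suppose that $R_t,R_{t'}\le R$. Apply (11), taking for $y$ the states preceding time $t'$, and let $J\to\infty$. Lemma A.5(i), the derivative bounds on $\Psi$, and the inequality $|x-x'|\le C(1+|x|+|x'|)^2|\tilde x-\tilde x'|$ give
$$|a_t-a_{t'}|+|\gamma_t-\gamma_{t'}|\le C\sum_{j\ge0}e^{-j/L}e^{C\sqrt j}\,|\tilde X_{t-j}-\tilde X_{t'-j}|\le C\,d_w(t,t').$$
Together with (1), this proves $\mathcal L_q$. ∎

**Proof of Proposition 4.2.** Take $S_t=(Y_{t-i},\mu_{t+1-i},\sigma_{t+1-i})_{1\le i\le K}$, $a_t=a_\varepsilon+\log\sigma_t$ and $\gamma_t=\gamma$. The update is affine, except for the square root of $\alpha_0$ plus a nonnegative quadratic form. It is therefore smooth with polynomially bounded derivatives, and so is $a_t$.

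Consider two trajectories driven by the same inputs, and write $\partial$ for their differences. Their $Y$-coordinates agree after $K$ steps. From then on, $\partial\mu_t=-\sum_i\vartheta_i\partial\mu_{t-i}$, which decays geometrically by invertibility. The triangle inequality for the Euclidean norm gives
$$|\partial\sigma_t|^2\le\sum_i\alpha_i|\partial Y_{t-i}-\partial\mu_{t-i}|^2+\sum_i\beta_i|\partial\sigma_{t-i}|^2.$$
Since $\sum_i\beta_i<1$, the differences $\partial\sigma_t$ also decay geometrically, with a constant proportional to the initial distance. This proves $\mathcal H$.

By the argument of Lemma A.5(i), $\mu_t$ and $\sigma_t$ are functions of the past covariates, bounded in terms of $R_t$. Also $\sigma_t^2\ge\alpha_0$. Taking logarithms in $q_t(\tau)=\mu_t+\sigma_tq_\varepsilon(\tau)$ gives (1). ∎

**Proof of Proposition 4.3.** In the dynamic tail index model,
$$Q_t(v)=a_t-\gamma_t\log(-\log(1-e^{-v}))=a_t+\gamma_tv+O(\gamma_te^{-v}).$$
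On $\{R_t\le R\}$, the argument of Lemma A.5(i) confines $(S_{t-1},X_t)$ to a compact set. On that set, $a$ is bounded and $\gamma$ is bounded away from 0 and infinity.

In the moving maxima model, $Z_{l,t-j}\le C|\mathbf Y_{t-j}|$. On $\{R_t\le R\}$, all terms of $Y_t$ with $j\ge1$ are therefore at most $CR$. The variables $Z_{l,t}$ are independent of $\mathcal G_t$. Hence $\mathbb P(Y_t\le y|\mathcal G_t)=\exp(-\sum_lb_{l01}/y)$ for $y\ge CR$. This gives (1) with $r=1$ and the constant parameters $\gamma_t=1$ and $a_t=\log\sum_lb_{l01}$. ∎

## References

[1] Algoet, P. (1992). Universal schemes for prediction, gambling and portfolio selection. *Annals of Probability* **20** 901–941.

[2] Bladt, M., Glargaard, L. and Henningsen, T. (2025). Conditional extreme value estimation for dependent time series. arXiv:2503.22366.

[3] Bühlmann, P. and McNeil, A. J. (2002). An algorithm for nonparametric GARCH modelling. *Computational Statistics & Data Analysis* **40** 665–683.

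[4] Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer.

[5] Chan, N. H., Deng, S.-J., Peng, L. and Xia, Z. (2007). Interval estimation of value-at-risk based on GARCH models with heavy-tailed innovations. *Journal of Econometrics* **137** 556–576.

[6] Daouia, A., Gardes, L., Girard, S. and Lekina, A. (2011). Kernel estimators of extreme level curves. *TEST* **20** 311–333.

[7] Daouia, A., Stupfler, G. and Usseglio-Carleve, A. (2023). Inference for extremal regression with dependent heavy-tailed data. Toulouse School of Economics Working Paper 1324.

[8] Doob, J. L. (1936). Note on probability. *Annals of Mathematics* **37** 363–367.

[9] Gardes, L., Girard, S. and Lekina, A. (2010). Functional nonparametric estimation of conditional extreme quantiles. *Journal of Multivariate Analysis* **101** 419–433.

[10] Girard, S., Stupfler, G. and Usseglio-Carleve, A. (2021). Extreme conditional expectile estimation in heavy-tailed heteroscedastic regression models. *Annals of Statistics* **49** 3358–3382.

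[11] Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Annals of Statistics* **12** 1079–1084.

[12] Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Annals of Statistics* **3** 1163–1174.

[13] Hoga, Y. (2019). Confidence intervals for conditional tail risk measures in ARMA–GARCH models. *Journal of Business & Economic Statistics* **37** 613–624.

[14] Hong, S. Y. and Linton, O. (2016). Asymptotic properties of a Nadaraya–Watson type estimator for regression functions of infinite order. arXiv:1604.06380.

[15] Kac, M. (1947). On the notion of recurrence in discrete stochastic processes. *Bulletin of the American Mathematical Society* **53** 1002–1010.

[16] Kakutani, S. (1943). Induced measure preserving transformations. *Proceedings of the Imperial Academy, Tokyo* **19** 635–641.

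[17] Kolmogorov, A. N. and Tikhomirov, V. M. (1961). ε-entropy and ε-capacity of sets in functional spaces. *American Mathematical Society Translations, Series 2* **17** 277–364.

[18] Kulkarni, S. R. and Posner, S. E. (1995). Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Transactions on Information Theory* **41** 1028–1039.

[19] Meister, A. and Kreiß, J.-P. (2016). Statistical inference for nonparametric GARCH models. *Stochastic Processes and their Applications* **126** 3009–3040.

[20] Morvai, G. and Weiss, B. (2007). Inferring the conditional mean. arXiv:0710.3757.

[21] Morvai, G., Yakowitz, S. and Györfi, L. (1996). Nonparametric inference for ergodic, stationary time series. *Annals of Statistics* **24** 370–379.

[22] Ornstein, D. S. (1978). Guessing the next output of a stationary process. *Israel Journal of Mathematics* **30** 292–296.

[23] Smith, R. L. and Weissman, I. (1996). Characterization and estimation of the multivariate extremal index. Technical report, University of North Carolina.

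[24] Weissman, I. (1978). Estimation of parameters and large quantiles based on the k largest observations. *Journal of the American Statistical Association* **73** 812–815.

[25] Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. *IEEE Transactions on Information Theory* **52** 1307–1321.

[26] Zhao, Z., Zhang, Z. and Chen, R. (2018). Modeling maxima with autoregressive conditional Fréchet model. *Journal of Econometrics* **207** 325–351.
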